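\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{{\rm F}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\grad}{{\rm grad}}
\newcommand{\Hess}{{\rm Hess}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}}
\newcommand{\done}{\quad$\blacksquare$\medskip}

\begin{document}
\title{On the Equivalence of Benign Landscapes and Geodesic Convexity in Low-rank Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change of Riemannian geometry does not change the local minimizers or strict saddles of a low-rank optimization problem, so a bad landscape rules out geodesic convexity in every geometry. We prove a converse. Let $\cM$ be any closed subset of a Euclidean space and let $\psi$ be any regularizer on $\cM$ with Lipschitz constant less than one. Suppose no smooth convex $1$-Lipschitz loss $f$ gives $f+\psi$ a spurious local minimizer on $\cM$. Then the explicit metric $\|dx\|^2-d\psi^2$ turns $\cM$ into a Hadamard space, and all these objectives are geodesically convex on the whole of it. A subgradient method that never leaves $\cM$ converges at the dimension-free rate of convex optimization. On matrices of rank at most $r$, we show that $\|X\|_*/\sqrt{r+1}$ is the unique weakest regularizer with this property, among all regularizers, convex or not. Its geometry differs from the embedded one in a single direction, and for $r=1$ it is the preconditioned quotient geometry. The construction also yields Hadamard geometries for tensors of low Tucker or tensor-train rank, while no such regularizer exists for real tensors of border rank at most two.
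\end{abstract}

\section{Introduction}\label{sec:intro}

The set of rank $r$ matrices carries many Riemannian geometries, and an optimization method has to pick one. Luo, Li and Zhang \cite{LLZ} compared the embedded geometry with five quotient geometries. They proved that first-order stationary points (FOSPs), second-order stationary points and strict saddles are the same in all of them, and that the Hessian spectra at FOSPs sandwich each other. They left open what can be said away from stationary points and, above all, how a geometry should be chosen.

The most one can ask of a geometry is that it make the objective geodesically convex everywhere. The results of \cite{LLZ} identify an obstruction, since no geometry removes a spurious local minimizer or a strict saddle. In this work we ask whether the landscape is the {\it only} obstruction and, if so, which geometry achieves convexity.

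We answer both questions for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cM}\ F(x):=f(x)+\psi(x).
\end{equation}
Here $\cM$ is a nonempty closed subset of a finite-dimensional Euclidean space $\E$. A {\it loss} is a convex $1$-Lipschitz function $f:\E\to\R$. A {\it regularizer} is a function $\psi:\cM\to\R$ that is $\theta$-Lipschitz for some $\theta<1$. The constant $1$ is a normalization. The condition $\theta<1$ says that the regularizer cannot overrule the data: each $x\in\cM$ is the unique solution for the loss $\|\cdot-x\|$. We assume no smoothness or convexity of $\cM$ or $\psi$. We call $(\cM,\psi)$ {\it benign} if, for every $C^\infty$ loss, every local minimizer of \eqref{eq:problem} is a global minimizer.

Our results (Theorems \ref{th:construct}--\ref{th:tensor}) can be summarized as follows.

\begin{theorem}[Informal results]~
\begin{itemize}
\item $(\cM,\psi)$ is benign if and only if the metric $\|dx\|^2-d\psi^2$ makes $\cM$ a Hadamard space on which \eqref{eq:problem} is geodesically convex for every loss. In that case a subgradient method with iterates in $\cM$ converges at the rate $O(1/\sqrt T)$.
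\item On matrices of rank at most $r$, every benign regularizer has $\theta\geq\sqrt{r/(r+1)}$. Up to an additive constant, only $\|X\|_*/\sqrt{r+1}$ attains this bound. In the positive semidefinite (PSD) case, the resulting geometry is also unique up to scale among orthogonally invariant ones.
\item The construction applies to every convex penalty, and gives Hadamard geometries for tensors of low Tucker, tensor-train or hierarchical rank. Tensors of border rank at most two admit no benign regularizer.
\end{itemize}
\end{theorem}

Thus a qualitative hypothesis on local minimizers forces nonpositive curvature, global convexity and a convergence rate. The geometry does not depend on the loss, and the conclusions include the singular points of $\cM$, such as rank-deficient matrices. For example, the square-root formulation of matrix sensing becomes globally geodesically convex under a restricted isometry property, whatever the condition number of the target (Corollary \ref{cor:sensing}).

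\subsection{Related Literature}

First, several geometries on fixed-rank PSD matrices have been designed for invariance, completeness or simple geodesics \cite{BS10,MA20,VAV13}. The geometry of \cite{NXS} obtains closed formulas by restricting to a dense subset. Because the fixed-rank manifold is not contractible, no complete Riemannian metric on it has unique geodesics. We avoid this obstacle by including the matrices of lower rank.

Second, convexity has been found in low-rank problems near the solution. Ahn and Suarez \cite{AS21} did so for matrix factorization on the Grassmannian. Luo and Garc\'ia Trillos \cite{LGT} proved geodesic strong convexity of the Burer--Monteiro objective near the target and described the rest of the space through large gradients and negative curvature; see also \cite{CX26}. The absence of spurious local minima has a large literature, including \cite{BMP08,JBAS10} and, for the nonconvex matrix LASSO, \cite{MZ26}. For a single smooth function satisfying a global Polyak--{\L}ojasiewicz inequality, \cite{BCR26} constructs a convexifying metric that depends on the function. Our metric is explicit, serves all losses at once and is defined on singular sets.

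Third, low-rank subgradient methods for nuclear norm problems have relied on truncation without a guarantee \cite{AKKS}, or on a warm start and strict complementarity \cite{GK22}. Our method needs neither. That a Lipschitz loss bounds the rank of the solution is known for the square-root estimator \cite{GK17}, and rank control by adaptive shrinkage is familiar from \cite{Lib13}.

Finally, our curvature argument comes from Lorentzian geometry. The set $\cS_\phi$ in Section \ref{sec:procedure} is the {\it initial singularity} of a convex domain in Minkowski space, and $h_t$ and $\pi_t$ describe its cosmological time and retraction, studied by Bonsante \cite{Bon05}. Belraouti \cite[Theorem 2.7]{Bel17} proved that the completed initial singularity of a spatially compact flat spacetime is CAT(0). The curvature assertion of Theorem \ref{th:construct} is a version of his result, which we prove without a group action. The contributions here are the convexity of the objectives, the converse from the landscape, and the uniqueness, algorithmic and low-rank results. For $\psi=0$, our converse reduces to a variant of the classical Bunt--Motzkin characterization of convex sets.

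\subsection{Organization of the Paper}

Section \ref{sec:hadamard} recalls Hadamard spaces. Section \ref{sec:procedure} builds a geometry from an arbitrary convex function. Section \ref{sec:equivalence} proves the equivalence and its algorithmic counterpart. Sections \ref{sec:matrix} and \ref{sec:tensor} treat matrices and tensors, and Section \ref{sec:conclusion} discusses limitations and open problems.

\subsection{Notation and Preliminaries}

The norm of $\E$ is $\|\cdot\|$; for matrices and tensors it is the Frobenius norm $\|\cdot\|_\F$. The nuclear norm is $\|X\|_*=\sum_i\sigma_i(X)$, and $P_U=UU^\top$ for $U$ with orthonormal columns. A convex function is always proper and lower semicontinuous. It may take the value $+\infty$, and its subdifferential is $\partial\phi$. On $\E\times\R$ we use the indefinite form
\[
Q\big((x,\tau),(x',\tau')\big)=\langle x,x'\rangle-\tau\tau',\qquad Q(w)=Q(w,w).
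\]
If $\phi$ is $1$-Lipschitz on a set $\cS\subseteq\E$, we write $\hat x=(x,\phi(x))$ and define
\begin{equation}\label{eq:distance}
d_\phi(x,y)=\inf_\gamma\int_0^1\sqrt{\|\gamma'(s)\|^2-\big((\phi\circ\gamma)'(s)\big)^2}\,ds,
\end{equation}
where $\gamma$ ranges over Lipschitz paths in $\cS$ from $x$ to $y$.

\section{Optimization on Hadamard Spaces}\label{sec:hadamard}

A complete metric space $(H,d)$ is a {\it Hadamard space} if for all $x,y\in H$ and $s\in[0,1]$ there is $m\in H$ with
\begin{equation}\label{eq:cat}
d(w,m)^2\leq R(w):=(1-s)d(w,x)^2+s\,d(w,y)^2-s(1-s)d(x,y)^2,\quad\forall w\in H.
\end{equation}
Any two points are then joined by a unique constant-speed geodesic $\gamma_{xy}:[0,1]\to H$, and $m=\gamma_{xy}(s)$. Every complete, simply connected Riemannian manifold of nonpositive sectional curvature is a Hadamard space \cite[Sections 2--3]{Stu03}. A function is {\it geodesically convex} if it is convex along every geodesic. In a Hadamard space, finite sets have unique Fr\'echet means, and lower semicontinuous geodesically convex functions have nonexpansive gradient flows \cite{Bac14}.

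We will verify \eqref{eq:cat} by approximation.

\begin{lemma}\label{lm:limit}
Let $H$ be a complete metric space, and fix $x,y\in H$ and $s\in[0,1]$. Suppose $\limsup_n d(w,m_n)^2\leq R(w)$ for all $w$ in a dense subset of $H$. Then $m_n$ converges to a point satisfying \eqref{eq:cat}.
\end{lemma}
\pf{Lemma \ref{lm:limit}} By continuity the hypothesis holds for all $w\in H$. The choices $w=x$ and $w=y$ give $\limsup d(x,m_n)\leq s\,d(x,y)$ and $\limsup d(y,m_n)\leq(1-s)d(x,y)$. Hence $\limsup R(m_n)\leq0$. Taking $w=m_{n'}$ with $n'$ large shows that the sequence is Cauchy, and its limit satisfies \eqref{eq:cat}.\done

\section{A General Procedure for Constructing the Geometry}\label{sec:procedure}

For a convex function $\phi$ on $\E$, define
\begin{equation}\label{eq:S}
\cS_\phi=\{x\in\E:\ \|a\|<1\text{ for some }a\in\partial\phi(x)\}.
\end{equation}
These are exactly the points that minimize $f+\phi$ for some convex $f$ with Lipschitz constant less than one. The set is usually nonconvex. The subgradient inequality gives
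\begin{equation}\label{eq:strict}
|\phi(x)-\phi(y)|<\|x-y\|\quad\text{for distinct }x,y\in\cS_\phi,
\end{equation}
so \eqref{eq:distance} makes sense on $\cS_\phi$.

\begin{theorem}[The Geometry of a Convex Penalty]\label{th:construct}
Let $\phi$ be convex with $\cS_\phi\neq\emptyset$.
\begin{itemize}
\item[(i)] $d_\phi$ is a metric on $\cS_\phi$ with $d_\phi(x,y)\leq\|x-y\|$, and its completion is a Hadamard space.
\item[(ii)] For every loss $f$, the restriction of $f+\phi$ to $\cS_\phi$ extends to a lower semicontinuous, geodesically convex function on the completion, with values in $\R\cup\{+\infty\}$.
\item[(iii)] If $\cS_\phi$ is closed and $\phi$ is $\theta$-Lipschitz on it with $\theta<1$, then $(\cS_\phi,d_\phi)$ is already complete and
\begin{equation}\label{eq:bilip}
\sqrt{1-\theta^2}\,\|x-y\|\leq d_\phi(x,y)\leq\|x-y\|.
\end{equation}
\end{itemize}
\end{theorem}

\subsection{Outline of the Procedure}
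\begin{itemize}
\item {\bf Step 1: Map the whole space onto $\cS_\phi$.} We smooth $\phi$ by infimal convolution with a hyperboloid. The associated minimizer map does not increase $Q$.
\item {\bf Step 2: Put a smooth geometry on the whole space.} A smooth convex graph that is spacelike in Minkowski space has nonpositive curvature, and the smoothed objectives are geodesically convex on it.
\item {\bf Step 3: Remove the smoothing.} The distances converge to $d_\phi$, and the map from Step 1 carries both properties to $\cS_\phi$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:construct}}

Write $\cS=\cS_\phi$, $d=d_\phi$ and $F=f+\phi$.

{\bf Step 1.} For $t>0$ let $k_t(v)=\sqrt{t^2+\|v\|^2}$. This function is strictly convex, $\|\nabla k_t\|<1$, and $\nabla k_t$ is $(1/t)$-Lipschitz. Set
\begin{equation}\label{eq:ht}
h_t(z)=\min_{x\in\E}\ \phi(x)+k_t(z-x).
\end{equation}
Since $\phi$ has an affine minorant of slope less than one, the minimum is attained at a unique point $\pi_t(z)$. It is characterized by
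\begin{equation}\label{eq:opt}
x=\pi_t(z)\iff\nabla k_t(z-x)=\frac{z-x}{k_t(z-x)}\in\partial\phi(x).
\end{equation}
In particular $\pi_t(z)\in\cS$. For each $x\in\cS$, fix $a_x\in\partial\phi(x)$ with $\|a_x\|<1$, and put $c_x=(1-\|a_x\|^2)^{-1/2}$ and $x_t=x+tc_xa_x$. Then
\begin{equation}\label{eq:lift}
\nabla k_t(x_t-x)=a_x,\qquad\pi_t(x_t)=x,\qquad h_t(x_t)=\phi(x)+tc_x.
\end{equation}
So $\pi_t$ maps $\E$ onto $\cS$.

The function $h_t$ is convex. With $a=\nabla k_t(z-\pi_t(z))$, it satisfies $h_t(z+v)\leq h_t(z)+\langle a,v\rangle+\|v\|^2/(2t)$. Hence $h_t$ is differentiable, $\nabla h_t(z)=a$, and $\nabla h_t$ is $(1/t)$-Lipschitz. The formula $\pi_t(z)=z-ta/\sqrt{1-\|a\|^2}$ then shows that $\pi_t$ is locally Lipschitz.

Let $x=\pi_t(z)$ and $n=(z-x,k_t(z-x))$. By \eqref{eq:opt},
\begin{equation}\label{eq:normal}
(z,h_t(z))=\hat x+n,\qquad Q(n)=-t^2,\qquad Q(n,\hat x-\hat y)\geq0\quad\forall y\in\cS.
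\end{equation}
Take a second point $z'$ with corresponding $x'$ and $n'$. Then $Q(n-n',\hat x-\hat x')\geq0$ by \eqref{eq:normal}, and $Q(n-n')\geq0$ because $k_t$ is $1$-Lipschitz. Expanding $Q(\hat x-\hat x'+n-n')$ yields
\begin{equation}\label{eq:short}
\|x-x'\|^2-(\phi(x)-\phi(x'))^2\leq\|z-z'\|^2-(h_t(z)-h_t(z'))^2.
\end{equation}

{\bf Step 2.} Let $u_t$ be the convolution of $h_t$ with a smooth even probability density supported in the ball of radius $t^2$. Then $u_t$ is smooth and convex, and
\[
h_t\leq u_t\leq h_t+t^2,\qquad\|\nabla u_t\|\leq1,\qquad\|\nabla u_t-\nabla h_t\|\leq t.
\]
With $\kappa=1+2t$, define the Riemannian metric $g^t(\xi,\xi)=\kappa\|\xi\|^2-\langle\nabla u_t,\xi\rangle^2$ on $\E$, with distance $d_t$. It satisfies
\begin{equation}\label{eq:gt}
2t\|\xi\|^2\leq g^t(\xi,\xi)\leq\kappa\|\xi\|^2,\qquad g^t(\xi,\xi)\geq\|\xi\|^2-\langle\nabla h_t,\xi\rangle^2.
\end{equation}
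In particular it is complete. The map $\pi_t$ sends smooth paths to Lipschitz paths in $\cS$. Applying \eqref{eq:short} to their difference quotients and using \eqref{eq:gt}, we get
\begin{equation}\label{eq:contract}
d(\pi_t(z),\pi_t(z'))\leq d_t(z,z').
\end{equation}

The metric $g^t$ is induced on the graph of $u_t$ by the flat Lorentzian metric $\kappa\|dz\|^2-d\tau^2$. Put $b=\kappa-\|\nabla u_t\|^2>0$. The normal vector $\nu=(\nabla u_t,\kappa)$ has square norm $-\kappa b$, and the second fundamental form is $\nabla^2u_t[\cdot,\cdot]\,\nu/b$. By the Gauss equation \cite[Chapter 4]{ONe83}, the sectional curvature of a $g^t$-orthonormal pair $\xi,\zeta$ is
\[
-\frac{\kappa}{b}\Big(\nabla^2u_t[\xi,\xi]\,\nabla^2u_t[\zeta,\zeta]-\nabla^2u_t[\xi,\zeta]^2\Big)\leq0.
\]
So $(\E,d_t)$ is a Hadamard space. The acceleration of a geodesic $z(s)$ is given by the second fundamental form:
\[
z''=\omega\nabla u_t(z),\qquad(u_t\circ z)''=\kappa\omega,\qquad\omega=\nabla^2u_t[z',z']/b\geq0.
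\]
For $\|G\|\leq1$ this gives $(\langle G,z\rangle+u_t(z))''=\omega(\langle G,\nabla u_t\rangle+\kappa)\geq0$. A loss is a supremum of affine functions of slope at most one. Therefore $f+u_t$ is geodesically convex on $(\E,d_t)$.

{\bf Step 3.} We first show that
\begin{equation}\label{eq:converge}
\lim_{t\to0}d_t(x_t,y_t)=d(x,y),\quad\forall x,y\in\cS.
\end{equation}
By \eqref{eq:lift}, \eqref{eq:gt} and \eqref{eq:contract}, $d(x,y)\leq d_t(x_t,y_t)\leq\sqrt\kappa\|x_t-y_t\|$. This gives one half of \eqref{eq:converge}, and also $d(x,y)\leq\|x-y\|$.

For the other half, let $\gamma$ be a Lipschitz path in $\cS$ from $x$ to $y$. By \eqref{eq:lift}, $u_t\to\phi$ pointwise on $\cS$. The derivatives $v_t=(u_t\circ\gamma)'$ are bounded by $\|\gamma'\|$, so they converge weakly in $L^2[0,1]$ to $v=(\phi\circ\gamma)'$. The functional $J(v)=\int_0^1(\|\gamma'\|^2-v^2)^{1/2}$ is concave and continuous on the closed convex set $\{|v|\leq\|\gamma'\|\}$, hence weakly upper semicontinuous. The $g^t$-length of $\gamma$ is at most $J(v_t)+\sqrt{2t}\int_0^1\|\gamma'\|$, and $d_t(x,x_t)+d_t(y,y_t)\to0$. Thus $\limsup d_t(x_t,y_t)\leq J(v)$. Taking the infimum over $\gamma$ proves \eqref{eq:converge}.

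Let $z_t:[0,1]\to\E$ be the $g^t$-geodesic from $x_t$ to $y_t$. Since $\nabla h_t(x_t)=a_x$, \eqref{eq:gt} gives $\|z_t'(0)\|\leq c_xd_t(x_t,y_t)$. The function $f+u_t$ is $2$-Lipschitz and convex along $z_t$, so it decreases by at most $2\|z_t'(0)\|$ between the endpoints. In the limit,
\begin{equation}\label{eq:calm}
F(y)\geq F(x)-2c_x\,d(x,y).
\end{equation}
For $f=\|\cdot-y\|$, \eqref{eq:calm} and \eqref{eq:strict} show that $d(x,y)>0$ when $x\neq y$. So $d$ is a metric. Let $H$ be the completion and define
\[
\bar F(w)=\inf\{\liminf_nF(x^n):\ x^n\in\cS,\ x^n\to w\text{ in }H\}.
\]
This function is lower semicontinuous. By \eqref{eq:calm}, it equals $F$ on $\cS$ and is never $-\infty$.

Fix $s\in(0,1)$ and put $m_t=\pi_t(z_t(s))$. For $w\in\cS$ we have $d(w,m_t)\leq d_t(w_t,z_t(s))$. Inequality \eqref{eq:cat} in $(\E,d_t)$ and \eqref{eq:converge} give $\limsup_{t\to0}d(w,m_t)^2\leq R(w)$. By Lemma \ref{lm:limit}, $m_t$ converges to a point $m\in H$ satisfying \eqref{eq:cat}. Since $f$ is $1$-Lipschitz, $F(\pi_t(z))\leq f(z)+h_t(z)$ for all $z$, and so
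\[
F(m_t)\leq(f+u_t)(z_t(s))\leq(1-s)(f+u_t)(x_t)+s(f+u_t)(y_t).
\]
Hence $\bar F(m)\leq(1-s)F(x)+sF(y)$.

For general $x,y\in H$, choose $x^n\to x$ and $y^n\to y$ in $\cS$ with $F(x^n)\to\bar F(x)$ and $F(y^n)\to\bar F(y)$. By Lemma \ref{lm:limit}, the corresponding points $m^n$ converge to a point $m$ satisfying \eqref{eq:cat}. Lower semicontinuity gives $\bar F(m)\leq(1-s)\bar F(x)+s\bar F(y)$. This proves (i) and (ii).

In case (iii), $|(\phi\circ\gamma)'|\leq\theta\|\gamma'\|$ along every path. This gives \eqref{eq:bilip}, and completeness follows because $\cS$ is closed.\done

\section{Equivalence of Benign Landscapes and Geodesic Convexity}\label{sec:equivalence}

We now show that Theorem \ref{th:construct} accounts for every benign pair.

\begin{theorem}[Landscape and Geometry]\label{th:equiv}
Let $\cM\subseteq\E$ be nonempty and closed, and let $\psi:\cM\to\R$ be $\theta$-Lipschitz with $\theta<1$. The following are equivalent.
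\begin{itemize}
\item[(a)] $(\cM,\psi)$ is benign.
\item[(b)] For every loss $f$, there is a geodesic metric on $\cM$, possibly depending on $f$, whose geodesics are continuous in $\E$ and under which $f+\psi$ is geodesically convex.
\item[(c)] $(\cM,d_\psi)$ is a Hadamard space, and $f+\psi$ is geodesically convex on it for every loss $f$.
\item[(d)] There is a convex function $\phi$ such that $\cM=\cS_\phi$ and $\phi=\psi$ on $\cM$.
\end{itemize}
When they hold, $d_\psi$ satisfies \eqref{eq:bilip}.
\end{theorem}

The key point is that a benign landscape turns local first-order information into global information.

\begin{lemma}\label{lm:local}
Suppose $(\cM,\psi)$ is benign, $x\in\cM$ and $\|a\|<1$. If
\begin{equation}\label{eq:proximal}
\psi(y)\geq\psi(x)+\langle a,y-x\rangle-C\|y-x\|^2
\end{equation}
for some $C$ and all $y\in\cM$ near $x$, then \eqref{eq:proximal} holds with $C=0$ for all $y\in\cM$.
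\end{lemma}
\pf{Lemma \ref{lm:local}} Take $0<\epsilon<1-\|a\|$ and $\delta>0$ with $\epsilon/(2\delta)>C$. Then $f(y)=-\langle a,y\rangle+\epsilon k_\delta(y-x)$ is a smooth loss. Since $k_\delta(v)=\delta+\|v\|^2/(2\delta)+O(\|v\|^4)$, the point $x$ is a local minimizer of $f+\psi$, hence a global one. As $k_\delta(v)-\delta\leq\|v\|$, we get $\psi(y)\geq\psi(x)+\langle a,y-x\rangle-\epsilon\|y-x\|$ on $\cM$. Let $\epsilon\to0$.\done

\pf{Theorem \ref{th:equiv}} Theorem \ref{th:construct} gives (d)$\Rightarrow$(c) and \eqref{eq:bilip}. The bound $d_\psi(x,y)\geq\sqrt{1-\theta^2}\|x-y\|$ follows directly from \eqref{eq:distance}, so (c)$\Rightarrow$(b). Under (b), $f+\psi$ decreases immediately along a geodesic from a point to any better point, so (b)$\Rightarrow$(a).

Assume (a). Let $\phi$ be the supremum of all affine functions of slope at most one that lie below $\psi$ on $\cM$. Fix $z\in\E$ and $t>0$. Since $\theta<1$ and $\cM$ is closed, $\psi+k_t(z-\cdot)$ has a minimizer $x$ on $\cM$. With $a=\nabla k_t(z-x)$, every $y\in\cM$ satisfies
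\[
\psi(y)-\psi(x)\geq k_t(z-x)-k_t(z-y)\geq\langle a,y-x\rangle-\|y-x\|^2/(2t).
\]
By Lemma \ref{lm:local}, $\psi(x)+\langle a,\cdot-x\rangle$ is one of the affine functions defining $\phi$. So $\phi$ is finite, convex and $1$-Lipschitz, with $\phi(x)=\psi(x)$ and $a\in\partial\phi(x)$. By \eqref{eq:opt}, $x=\pi_t(z)$. As $\pi_t$ is onto $\cS_\phi$, we conclude that $\cS_\phi\subseteq\cM$ and $\phi=\psi$ on $\cS_\phi$.

Now let $z\in\cM$ and $\rho=\|z-x\|$. Comparing $x$ with $z$ gives $\sqrt{t^2+\rho^2}\leq t+\theta\rho$, so $\rho\leq Kt$ with $K=2\theta/(1-\theta^2)$. Thus $\|a\|\leq K/\sqrt{1+K^2}<1$ for all $t$, and $x\to z$ as $t\to0$. Any limit point of $a$ lies in $\partial\phi(z)$, so $z\in\cS_\phi$. This proves (d).\done

Next, we turn the geometry into an algorithm that does not compute geodesics. Let $\phi$ be convex and let $f$ be convex with Lipschitz constant less than one. Given $x_0\in\cS_\phi$ and $\eta>0$, iterate
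\begin{equation}\label{eq:algorithm}
z_j=x_j-\eta G_j,\quad G_j\in\partial f(x_j),\qquad x_{j+1}=\pi_{t_j}(z_j),\quad\text{where }h_{t_j}(z_j)=\phi(x_j)+\eta.
\end{equation}
By \eqref{eq:opt}, this is a proximal subgradient step in which the weight of $\phi$ is chosen adaptively.

\begin{theorem}[Algorithmic Connection]\label{th:algorithm}
The iteration \eqref{eq:algorithm} is well defined and stays in $\cS_\phi$. If $\phi\geq0$ on $\cS_\phi$ and $x^*$ minimizes $F=f+\phi$, then
\[
\frac1T\sum_{j=0}^{T-1}F(x_j)-F(x^*)\leq\frac{\|x_0-x^*\|^2}{2\eta T}+2\eta+\frac{2\phi(x_0)}{T}.
\]
\end{theorem}
\pf{Theorem \ref{th:algorithm}} The function $t\mapsto h_t(z_j)$ is continuous. For small $t$ it is at most $\phi(x_j)+k_t(\eta G_j)<\phi(x_j)+\eta$. It tends to infinity with $t$, because $\phi$ has an affine minorant of slope less than one. So $t_j>0$ exists and $x_{j+1}\in\cS_\phi$.

Note that $x^*\in\cS_\phi$, so $D_j=Q(\hat x_j-\hat x^*)\geq0$ by \eqref{eq:strict}. The point $w=(z_j,\phi(x_j)+\eta)$ equals both $\hat x_j-\eta(G_j,-1)$ and $\hat x_{j+1}+n$, with $n$ as in \eqref{eq:normal}. Expanding $Q(w-\hat x^*)$ in both ways gives
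\begin{equation}\label{eq:descent}
\begin{split}
D_{j+1}-t_j^2&\leq D_j-2\eta\big(\langle G_j,x_j-x^*\rangle+\phi(x_j)-\phi(x^*)\big)+\eta^2(\|G_j\|^2-1)\\
&\leq D_j-2\eta\big(F(x_j)-F(x^*)\big).
\end{split}
\end{equation}
Let $\rho_j=\|z_j-x_{j+1}\|$ and $\mu_j=(t_j^2+\rho_j^2)^{1/2}=\eta+\phi(x_j)-\phi(x_{j+1})$. By \eqref{eq:strict}, $\mu_j\leq\eta+\|x_j-x_{j+1}\|\leq2\eta+\rho_j$. Hence $t_j^2=(\mu_j-\rho_j)(\mu_j+\rho_j)\leq4\eta\mu_j$. The sum of the $\mu_j$ telescopes, so $\sum_{j<T}t_j^2\leq4\eta(\eta T+\phi(x_0))$. Summing \eqref{eq:descent} and using $D_0\leq\|x_0-x^*\|^2$ completes the proof.\done

With $\eta=\|x_0-x^*\|/(2\sqrt T)$, the leading term is $2\|x_0-x^*\|/\sqrt T$. It depends on neither the dimension nor $\theta$. By Theorem \ref{th:equiv}, this applies to every benign pair with $\psi\geq0$.

\section{The Optimal Regularizer and Geometry in Low-rank Matrix Optimization}\label{sec:matrix}

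Let $1\leq r<\min\{p_1,p_2\}$. In the general case, $\E=\R^{p_1\times p_2}$ and $\cM_{\leq r}$ is the set of matrices of rank at most $r$. In the PSD case, $\E$ is the space of symmetric $p$-by-$p$ matrices, $r<p$, and $\cM_{\leq r}$ consists of the PSD matrices of rank at most $r$. In both cases $\cM_r$ is the manifold of its rank $r$ elements.

\begin{theorem}[The Nuclear Norm Is the Unique Weakest Regularizer]\label{th:nuclear} In both cases:
\begin{itemize}
\item[(i)] The regularizer $\psi_*(X)=\|X\|_*/\sqrt{r+1}$ is $\sqrt{r/(r+1)}$-Lipschitz and benign on $\cM_{\leq r}$. Hence $(\cM_{\leq r},d_{\psi_*})$ is a Hadamard space on which $f+\psi_*$ is geodesically convex for every loss.
\item[(ii)] Every benign $\theta$-Lipschitz regularizer $\psi$ on $\cM_{\leq r}$ satisfies
\[
\theta\geq\sqrt{\frac r{r+1}}\qquad\text{and}\qquad\psi(X)-\psi(0)\geq\sqrt{1-\theta^2}\,\|X\|_*.
\]
If $\theta=\sqrt{r/(r+1)}$, then $\psi=\psi(0)+\psi_*$.
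\end{itemize}
\end{theorem}
\pf{Theorem \ref{th:nuclear}} (i) Let $\phi=\|\cdot\|_*/\sqrt{r+1}$, set to $+\infty$ outside the PSD cone in the PSD case. At a matrix with compact singular value decomposition $U\Sigma V^\top$, the subgradient of least norm is $UV^\top/\sqrt{r+1}$. Its squared norm is $\rank(X)/(r+1)$. So $\cS_\phi=\cM_{\leq r}$, and the subgradient inequality gives the Lipschitz constant. Now apply Theorem \ref{th:equiv}.

(ii) Let $\phi$ be the $1$-Lipschitz convex function constructed in the proof of Theorem \ref{th:equiv}. Let $Z=\sum_{i=1}^{r+1}\sigma_iN_i$, with $N_i=u_iv_i^\top$, be the singular value decomposition of a matrix of rank $r+1$. In the PSD case take $Z\succcurlyeq0$. Then $X_i=Z-\sigma_iN_i$ lies in $\cM_r$, and $N_i$ is a unit normal to $\cM_r$ at $X_i$.

Take $A\in\partial\phi(X_i)$ and let $B$ be its component tangent to $\cM_r$. For $Y\in\cM_r$,
\[
\langle A,Y-X_i\rangle\leq\psi(Y)-\psi(X_i)\leq\theta\|Y-X_i\|_\F,
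\]
so $\|B\|_\F\leq\theta$. For $0\leq c<\sqrt{1-\theta^2}$, the matrix $A'=B+cN_i$ therefore has norm less than one. Near $X_i$, the set $\cM_{\leq r}$ coincides with $\cM_r$, and the normal component of $Y-X_i$ is $O(\|Y-X_i\|_\F^2)$. As $A'-A$ is normal, $A'$ satisfies \eqref{eq:proximal} at $X_i$. Lemma \ref{lm:local} and the definition of $\phi$ give $A'\in\partial\phi(X_i)$.

Let $W\in\partial\phi(Z)$. Monotonicity of $\partial\phi$ gives $\langle W-A',\sigma_iN_i\rangle\geq0$, that is, $\langle W,N_i\rangle\geq c$. Hence
\begin{equation}\label{eq:W}
\langle W,N_i\rangle\geq\sqrt{1-\theta^2},\qquad i=1,\ldots,r+1.
\end{equation}
The $N_i$ are orthonormal and $\|W\|_\F\leq1$, so $(r+1)(1-\theta^2)\leq1$. This is the bound on $\theta$, and if it is tight then \eqref{eq:W} holds with equality for every $i$.

The same argument applies to $sZ$ for $0<s\leq1$. Thus $\frac{d}{ds}\phi(sZ)\geq\sqrt{1-\theta^2}\|Z\|_*$ for almost every $s$, with equality in the tight case. Integrate over $s$ and let $Z$ tend to a point of $\cM_{\leq r}$.\done

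Part (ii) assumes no convexity, invariance or homogeneity of $\psi$. It shows in particular that the weight $1/\sqrt{r+1}$ is sharp: with any smaller weight, some loss has a spurious local minimizer and no geometry can make the problem convex.

On $\cM_r$ the nuclear norm is smooth with gradient $UV^\top$. So the length in \eqref{eq:distance} comes from the Riemannian metric
\begin{equation}\label{eq:gh}
g^h_X(\xi,\xi)=\|\xi\|_\F^2-\frac1{r+1}\langle\xi,UV^\top\rangle^2.
\end{equation}
By \eqref{eq:bilip}, nearly shortest paths between close points of $\cM_r$ stay in $\cM_r$, so $d_{\psi_*}$ is locally the Riemannian distance of $g^h$. Consequently $\Hess^h(f+\psi_*)\succcurlyeq0$ at {\it every} point of $\cM_r$ for every $C^2$ loss. We now compare $g^h$ with the geometries in \cite{LLZ}, using the superscript $e$ for the embedded one.

\begin{proposition}[Connections with Embedded and Quotient Geometries]\label{prop:connect}~
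\begin{itemize}
\item[(i)] For every $C^2$ function $F$ on $\cM_r$, $\grad^hF=\grad^eF+\langle\grad^eF,UV^\top\rangle UV^\top$. At a FOSP, $\lambda_i(\Hess^hF)$ lies between $\lambda_i(\Hess^eF)$ and $(r+1)\lambda_i(\Hess^eF)$.
\item[(ii)] For $r=1$, $g^h$ is the quotient metric with weights $R^\top R$ and $L^\top L$ for $X=LR^\top$, and with weight $2Y^\top Y$ for $X=YY^\top$.
\item[(iii)] In the PSD case, let $g$ be a Riemannian metric on $\cM_r$ invariant under $X\mapsto OXO^\top$ for all orthogonal $O$. If $f+\psi_*$ has a positive semidefinite $g$-Hessian everywhere for every linear loss $f$, then $g$ is a constant multiple of $g^h$.
\end{itemize}
\end{proposition}
\pf{Proposition \ref{prop:connect}} (i) With $E=UV^\top$ we have $\|E\|_\F^2=r$, so $g^h(\xi+\langle\xi,E\rangle E,\zeta)=\langle\xi,\zeta\rangle$. This gives the gradient. At a FOSP the Hessian quadratic form does not depend on the metric. Since $g^h\leq g^e\leq(r+1)g^h$, the max-min principle gives the eigenvalue bounds, as in \cite[Theorem 2]{LLZ}.

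(ii) By \cite[Section 6]{LLZ}, the quotient gradient, viewed in the tangent space of $\cM_r$, is $\xi+P_U\xi P_V$ with $\xi=\grad^eF$. For $r=1$ we have $P_U\xi P_V=\langle\xi,E\rangle E$. Metrics with the same gradients coincide.

(iii) Let $P$ be an orthogonal projector of rank $r+1$ and $\mathcal N_P=\{X\in\cM_r:X=PXP\}$. This is a connected component of the fixed-point set of the isometry $X\mapsto(2P-I)X(2P-I)$, so it is totally geodesic. Along a $g$-geodesic in $\mathcal N_P$, the hypothesis gives
\[
\|X''\|_\F\leq\tr(X'')/\sqrt{r+1}=\langle X'',P\rangle/\|P\|_\F.
\]
By the equality case of the Cauchy--Schwarz inequality, $X''$ is a multiple of $P$.

The map $X\mapsto X-\tr(X)P/(r+1)$ is a chart from $\mathcal N_P$ onto the traceless symmetric operators on the range of $P$ with simple least eigenvalue. In this chart $g^h$ is the Frobenius metric and the $g$-geodesics are affine. So the Christoffel symbols of $g$ vanish, and $g$ is constant. The orthogonal group acts irreducibly on traceless symmetric matrices, hence $g=cg^h$ on $\mathcal N_P$. By invariance, $c$ does not depend on $P$.

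Finally, every tangent vector has the form $USU^\top+\sum_j(w_jd_j^\top U^\top+Ud_jw_j^\top)$, where the $w_j$ form an orthonormal basis of $\ker X$. Each summand is tangent to some $\mathcal N_P$. The reflections $w_j\mapsto-w_j$ show that the summands are orthogonal under both metrics. Therefore $g=cg^h$.\done

\begin{remark}({\bf Choice of Geometry})
The embedded and preconditioned quotient gradients in \cite{LLZ} differ by the term $P_U\xi P_V$. That term does not affect the stationary points, but it matters globally. In the PSD case with $r=1$, the quotient geometry makes every problem $f+\psi_*$ convex and the embedded geometry does not. For $r\geq2$ neither does, and the term must be replaced by $\tr(U^\top\xi V)\,UV^\top$.
\end{remark}

In statistical applications, the loss is often Lipschitz with a good constant only along low-rank directions. This is enough.

\begin{corollary}[Global Geodesic Convexity of Matrix Sensing]\label{cor:sensing}
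Let $\cA:\R^{p_1\times p_2}\to\R^n$ be linear and let $|\cdot|$ be any norm on $\R^n$. Suppose $\alpha\|Z\|_\F\leq|\cA(Z)|\leq\beta\|Z\|_\F$ whenever $\rank(Z)\leq2r$. Let $y=\cA(X^*)+e$ with $\rank(X^*)=r_*\leq r$. Then
\[
F(X)=\frac{|\cA(X)-y|}{\beta}+\frac{\|X\|_*}{\sqrt{r+1}}
\]
is geodesically convex on $(\cM_{\leq r},d_{\psi_*})$, and for all $X\in\cM_{\leq r}$,
\[
F(X)-F(X^*)\geq\Big(\frac\alpha\beta-\sqrt{\frac{r_*}{r+1}}\Big)\|X-X^*\|_\F-\frac{2|e|}\beta.
\]
\end{corollary}
\pf{Corollary \ref{cor:sensing}} Given $X,Y\in\cM_{\leq r}$, let $P$ and $P'$ project onto the sums of their column and row spaces. The isometries $Z\mapsto(2P-I)Z$ and $Z\mapsto Z(2P'-I)$ fix $X$ and $Y$, hence their unique geodesic. So $Z=PZP'$ along it. As $\rank(P)\leq2r$, the function $Z\mapsto|\cA(PZP')-y|/\beta$ is a loss, and Theorem \ref{th:nuclear}(i) applies. The last inequality follows from $|\cA(X)-y|\geq\alpha\|X-X^*\|_\F-|e|$ and $\|X\|_*\geq\|X^*\|_*-\sqrt{r_*}\|X-X^*\|_\F$.\done

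For Gaussian measurements and the Euclidean norm, $n\geq Cr_*(p_1+p_2)$ allows $r=2r_*$ and $\beta/\alpha\leq5/4$ with high probability \cite{CP11}. Without noise, $X^*$ is then the unique, sharp minimizer of a globally geodesically convex function. The singular values of $X^*$ play no role.

\section{Geometries in Low-rank Tensor Optimization}\label{sec:tensor}

Let $\E$ be a space of real tensors. Let $\mathcal T$ be a family of $m$ sets of modes, any two of which are nested or disjoint. This covers the Tucker, tensor-train and hierarchical formats. For $I\in\mathcal T$, let $X_{(I)}$ be the unfolding whose rows are indexed by the modes in $I$, and let $r_I(X)$ be its rank.

\begin{theorem}[Tensor Formats]\label{th:tensor}~
\begin{itemize}
\item[(i)] For $\rho>0$ and $\phi(X)=\rho^{-1}\sum_{I\in\mathcal T}\|X_{(I)}\|_*$,
\[
\Big\{X:\sum_{I\in\mathcal T}\sqrt{r_I(X)}<\rho\Big\}\subseteq\cS_\phi\subseteq\Big\{X:\max_{I\in\mathcal T}r_I(X)<\rho^2\Big\}.
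\]
Taking $\rho^2=m^2r+1$, Theorems \ref{th:construct} and \ref{th:algorithm} apply on a set that contains every tensor with ranks at most $r$ and only tensors with ranks at most $m^2r$.
\item[(ii)] Let $\cM$ be the closure of the set of real $p_1\times p_2\times p_3$ tensors of CP rank at most two, where all $p_i\geq2$. No regularizer on $\cM$ is benign.
\end{itemize}
\end{theorem}
\pf{Theorem \ref{th:tensor}} (i) Write $X_{(I)}=U\Sigma V^\top$ and let $E_I$ be the tensor with unfolding $UV^\top$. Then $\rho^{-1}\sum_IE_I\in\partial\phi(X)$, which gives the first inclusion.

For small $\epsilon>0$, the tensor $X-\epsilon E_I$ is obtained from $X$ by applying the contraction ${\rm Id}-\epsilon U\Sigma^{-1}U^\top$ to the modes in $I$. It is also obtained by applying ${\rm Id}-\epsilon V\Sigma^{-1}V^\top$ to the other modes. For each $J\in\mathcal T$, one of these contractions acts on a single side of $X_{(J)}$, so $\|X_{(J)}\|_*$ does not increase. For $J=I$ it decreases by $\epsilon r_I$. Thus every $A\in\partial\phi(X)$ has $\langle A,E_I\rangle\geq r_I/\rho$, and so $\|A\|_\F\geq\sqrt{r_I}/\rho$. This gives the second inclusion.

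(ii) If a benign regularizer existed, then by \eqref{eq:bilip} any two points of $\cM$ would be joined in $\cM$ by a path of Euclidean length at most a constant times their Euclidean distance. Restricting to a subtensor does not increase length or rank, so it suffices to refute this for $2\times2\times2$ tensors.

Cayley's hyperdeterminant $\Delta$ is nonnegative on $\cM$, and $\Delta>0$ implies rank two \cite[Section 5]{dSL08}. Let $T^\pm$ have entries $T_{000}=1$, $T_{011}=T_{101}=T_{110}=-\epsilon$, $T_{111}=\pm3\epsilon^{3/2}$, and zeros elsewhere. Then $\Delta(T^\pm)=9\epsilon^3-4\epsilon^3>0$, so $T^\pm\in\cM$.

A path of length $O(\epsilon^{3/2})$ between them contains a tensor $T$ with $T_{111}=0$ within distance $O(\epsilon^{3/2})$ of $T^+$. When $T_{111}=0$, $\Delta(T)$ is $4T_{000}T_{011}T_{101}T_{110}$ plus a quadratic form in $T_{001}T_{110}$, $T_{010}T_{101}$ and $T_{100}T_{011}$. These three products are $O(\epsilon^{5/2})$. Hence $\Delta(T)=-4\epsilon^3(1+o(1))<0$ for small $\epsilon$, a contradiction.\done

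\begin{remark}({\bf Other Structured Sets})
For each row of Table \ref{tab:examples}, the least squared norm of a subgradient of $\phi$ is the displayed integer count divided by $b+1$. So each row is a benign pair with $\theta^2=b/(b+1)$, and Theorem \ref{th:equiv} applies.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
Model & $\sqrt{b+1}\,\phi$ & Hadamard space $\cS_\phi$\\ \hline
Sparse vectors & $\|x\|_1$ & $\|x\|_0\leq b$\\
Row-sparse matrices & $\sum_i\|X_{[i,:]}\|_2$ & number of nonzero rows $\leq b$\\
Shared rank budget & $\sum_\ell\|X_\ell\|_*$ & $\sum_\ell\rank(X_\ell)\leq b$\\
Low-rank and sparse pairs & $\sqrt p\,\|L\|_*+\|S\|_1$ & $p\,\rank(L)+\|S\|_0\leq b$\\ \hline
\end{tabular}
\caption{Further benign pairs. Here $b$ and $p$ are positive integers.}\label{tab:examples}
\end{table}

\section{Conclusion and Discussions}\label{sec:conclusion}

For the class of convex Lipschitz losses, the landscape is the only obstruction to geodesic convexity. When it is benign, one explicit Hadamard geometry makes all the problems convex at once. For low-rank matrices, this singles out the nuclear norm and the metric \eqref{eq:gh}, which answers the question in \cite{LLZ} of how to choose a geometry when the goal is global convexity.

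Some limitations remain. First, the equivalence concerns the whole class of losses. A single problem may have strict saddles and no spurious local minimizers, and then no geometry makes it convex. Second, for Tucker and tensor-train formats our set lies between two rank varieties, and its completion may contain additional points. We do not know whether the varieties themselves admit benign regularizers. Third, we have no closed formula for the geodesics of \eqref{eq:gh} in general. The method \eqref{eq:algorithm} does not need them, but computing them efficiently would make the unique Fr\'echet mean of low-rank matrices available in practice.

\end{document}
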